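# A Tight Square-Root Bound for Rolling Inventory under All Three Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rolling Inventory Problem, incoming trailers wait in a warehouse yard and are reused for outgoing shipments. Muriel and Ruiz-Benitez showed that three policies suffice to operate the trailers, and that linear programming gives the exact optimum when only the Full-Truckload policy is used. We extend their result to the three policies together. If every positive stock level is at least $B\ge1$ truckloads, a randomized algorithm with polynomial expected running time finds a feasible plan whose expected savings are at least $1-O(1/\sqrt B)$ times the linear programming bound. The constant is independent of the costs, the horizon and the numbers of products and shipments. Without any assumption on stock, the same savings are achieved with $O(\sqrt B)$ extra truckloads of each product. The order $1/\sqrt B$ is best possible. For every fixed $B$, on instances with all stock levels at least $B$, it is NP-hard to distinguish a zero integrality gap from a relative gap of at least $c/\sqrt B$, for an absolute constant $c>0$. In particular, the general problem has no exact polynomial algorithm unless P = NP.

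## 1 Introduction

A warehouse can avoid handling a product by leaving it in the trailer that brought it and later sending that trailer to a customer. While the trailer waits, however, its contents cannot serve other orders. Given a schedule of single-product arrivals and mixed-product shipments, the *Rolling Inventory Problem* asks which trailers should be reused in this way, and how, so as to maximize net savings. There are three nonnegative cost parameters:

$h_y$ = cost of keeping a trailer in the yard for one period.

$c_t$ = cost of moving a trailer between the yard and the dock.

$c_h$ = cost of handling one truckload.

Muriel and Ruiz-Benitez (2003) introduced the problem and reduced it to a choice among three policies. Their main algorithmic result, Theorem 3.1, solves the case of the Full-Truckload policy by linear programming. With all three policies, they found that the relative gap between the linear and integer programs can reach 100%. Yet it was small in their experiments, and zero on their well-stocked random instances. They asked for polynomial algorithms for the general case. We know of no later performance guarantee or complexity result for it.

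We determine, up to a constant factor, how the gap depends on stock. When every positive stock level is at least $B$ truckloads, the worst relative gap is $\Theta(1/\sqrt B)$. The upper bound is algorithmic, and the matching lower bound is also an NP-hardness result. Exactness in the Full-Truckload case is a special case of our rounding theorem.

The problem combines an assignment, capacities used over time intervals, and many resources. The closest earlier results treat these features separately. For one resource on a line, with no assignment constraints and capacities at least $B$ times the largest demand, Chekuri, Mydlarz and Shepherd (2007) obtain a loss of $O(1/\sqrt B)$. For packing programs of width $B$ and column sums at most $\Delta$, Chekuri, Quanrud and Torres (2019) obtain a loss of $O(\sqrt{\log(\Delta B)/B})$. Here, however, the assignment rows have width one and the column sums grow with the horizon. Chekuri, Vondrák and Zenklusen (2011) and Bansal (2019) round a fractional matching by giving up a fraction $\delta$ of it, with concentration weakened by a factor $O(1/\delta)$. Balancing $\delta$ against $1/\sqrt{\delta B}$ gives a loss of order $B^{-1/3}$, even for one capacity constraint.

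Our proof uses several established tools:

- rounding one binary digit at a time (Lovász, Spencer and Vesztergombi (1986));
- the sub-isotropic random walk and its potential-function analysis (Bansal and Garg (2017), Bansal (2019));
- deletion of intervals in order of arrival (Calinescu, Chakrabarti, Karloff and Rabani (2011));
- chaining (Dudley (1967)).

We add two ingredients. The first is a way of pooling trailers that avoids the trade-off in $\delta$. The second is a graded deletion rule that avoids all logarithmic factors. The lower bound amplifies a constraint satisfaction gap with an orthogonal system, an idea used for discrepancy by Charikar, Newman and Nikolov (2011). Our system is the Haar basis, which Kunisky (2023) also used for discrepancy lower bounds.

Section 2 describes the policies. Section 3 reviews the Full-Truckload case and makes one correction to its original statement. Section 4 proves the rounding theorem, and Section 5 shows that it is tight.

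## 2 Structure of the Policies

Quantities are measured in truckloads, and all data are rational. For products $p$, periods $t$ and outgoing shipments $o$, let

$T_o$ = departure period of shipment $o$.

$A_{pt}$ = number of trailers of product $p$ arriving in period $t$.

$F_{op}$ = amount of $p$ in shipment $o$. A shipment fits in one trailer, so $\sum_pF_{op}\le1$.

$I_{pt}\ge0$ = *stock level* of $p$ at the end of period $t$: initial inventory plus cumulative arrivals minus cumulative demand.

A *pairing* $e$ specifies a shipment $o$, a *carrier* product $p$ with $F_{op}>0$, an arrival period $t_e\le T_o$ and a policy. Its *stay* is $J_e=\{t_e,\dots,T_o-1\}$. In each period of the stay it *holds* an amount $a_{eq}$ of each product $q$, as follows.

| Policy | Amounts held | Savings $s_e$ |
|---|---|---|
| Full-Truckload | $1$ of $p$ | $c_hF_{op}-c_t-h_y(T_o-t_e)$ |
| Ready-To-Go | $F_{oq}$ of every $q$ | $c_hF_{op}-c_t-h_y(T_o-t_e)$ |
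| Partial-Truckload | a chosen $z\in(0,F_{op}]$ of $p$ | $c_hz-2c_t-h_y(T_o-t_e)$ |

In the first two rows, $c_t$ is not charged if $F_{op}=1$ or $t_e=T_o$. In all cases $\sum_qa_{eq}\le1$.

A *fractional plan* gives weights $y_e\ge0$ to finitely many pairings, subject to

$$\sum_{e\text{ serving }o}y_e\le1\quad\forall o, \tag{1}$$

$$\sum_{e\text{ with carrier }p,\ t_e=t}y_e\le A_{pt}\quad\forall p,t, \tag{2}$$

$$\ell_{pt}(y):=\sum_{e:\,t\in J_e}a_{ep}y_e\le I_{pt}\quad\forall p,t. \tag{3}$$

We call $\ell_{pt}(y)$ the *load*, and write $\operatorname{val}(y)=\sum_es_ey_e$. Let $LP$ be the maximum value, and $IP$ the maximum over integer weights. These are the values of the relaxation of Problem $RI$ of Muriel and Ruiz-Benitez and of $RI$ itself. In their notation, the Partial-Truckload amount is $z=z_{opt}/y^3_{opt}$.

A pairing with an empty stay holds nothing, so we treat it as Full-Truckload at no loss. We call the remaining Ready-To-Go and Partial-Truckload pairings *docked*. The table gives the following.

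**Observation 2.1** *The savings of a docked pairing do not decrease if its arrival is moved to a later period of its stay, or if its policy is changed to Full-Truckload. The first change increases no load.*

## 3 Full-Truckload Case

The formulation $RI_1$ allows only Full-Truckload pairings and replaces $I_{pt}$ by $\lfloor I_{pt}\rfloor$ in (3). We will use the network of Muriel and Ruiz-Benitez, written as a circulation. It has a root $W$, supply nodes $S_{pt}$, yard nodes $Y_{pt}$ and shipment nodes $O_o$. The arcs are:

- $W\to S_{pt}$, $S_{pt}\to Y_{pt}$ and $O_o\to W$, with profit zero;
- $Y_{pt}\to Y_{p,t+1}$, with profit $-h_y$;
- $S_{pT_o}\to O_o$ for $F_{op}>0$, with profit $c_hF_{op}$;
- $Y_{pT_o}\to O_o$ for $F_{op}>0$, with profit $c_hF_{op}-c_t$, or $c_h$ if $F_{op}=1$.

Each Full-Truckload pairing gives a cycle through $W$ whose profit equals its savings. Conversely, an integer circulation decomposes into Full-Truckload pairings whose total savings are at least its profit. The left sides of (1)–(3) are arc flows, so network integrality shows that $RI_1$ and its relaxation have the same optimal value.

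Theorem 3.1 of Muriel and Ruiz-Benitez is stated for all extreme points. It must be read as the statement about optimal values just given, because a circulation can have several decompositions.

**Observation 3.1** *The relaxation of $RI_1$ can have fractional extreme points.*

**Proof.** Take two products with initial inventories $0$ and $1$, and let the only arrivals be $A_{11}=A_{12}=A_{21}=1$. Shipments $a$ and $c$ contain half a truckload of each product and leave in periods 2 and 3. Shipment $b$ contains a truckload of product 1 and leaves in period 3. Give weight $1/2$ to the (shipment, carrier, arrival) triples

$$(a,1,1),\quad(b,1,1),\quad(c,1,2),\quad(c,2,1),\quad(a,2,1),$$

and zero to all others. This is feasible. Cyclically consecutive triples share a tight constraint: supply $A_{11}$, stock $\lfloor I_{12}\rfloor=1$, shipment $c$, supply $A_{21}$ and shipment $a$. These five equations have a unique solution. ∎

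## 4 General Case

We now allow all three policies. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may differ between statements.

**Theorem 4.1** *Let $B\ge1$ and let $y$ be a fractional plan with $\operatorname{val}(y)\ge0$. A randomized algorithm with polynomial expected running time finds nonnegative integer weights $\hat y$ satisfying (1) and (2), with*

$$\mathbb E\operatorname{val}(\hat y)\ge\Big(1-\frac C{\sqrt B}\Big)\operatorname{val}(y).$$

*In every outcome, $\ell_{pt}(\hat y)\le I_{pt}+C\sqrt B$ for all $p,t$. Moreover, $\ell_{pt}(\hat y)\le I_{pt}$ whenever*

*(a) $I_{pt}\ge B$, or*

*(b) no docked pairing of positive weight in $y$ holds $p$ in period $t$, and $\ell_{pt}(y)\le\lfloor I_{pt}\rfloor$.*

Condition (b) is automatic when $I_{pt}=0$. Hence, if every positive stock level is at least $B$, the output is feasible and

$$IP\ge(1-C/\sqrt B)\,LP.$$

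For a solution of the relaxation of $RI_1$, condition (b) holds everywhere. Letting $B\to\infty$ then recovers the exact result of Section 3.

A *$\lambda$-fold plan* is a vector of nonnegative integer weights, on pairings with nonnegative savings, that satisfies (1) and (2) with the right sides multiplied by $\lambda$. It need not satisfy (3). The main step is to halve such a plan.

**Lemma 4.2** *Given a $2\lambda$-fold plan $y$ and a power of two $L\ge2$, one can find in expected polynomial time a random $\lambda$-fold plan $y'$, using no new Partial-Truckload amounts, such that:*

*(i) $\mathbb E\operatorname{val}(y')\ge(1-3/L)\operatorname{val}(y)/2$;*

*(ii) $\ell_{pt}(y')\le(1+C/L)\,\ell_{pt}(y)/2+CL$ for all $p,t$;*

*(iii) if no docked pairing of $y$ holds $p$ in period $t$, then none of $y'$ does, and $\ell_{pt}(y')\le\lceil\ell_{pt}(y)/2\rceil$.*

**Proof of Theorem 4.1.** Discard pairings with negative savings. Multiply $y$ by $1-2C'/\sqrt B$, where $C'$ is fixed below, and call the result $\bar y$. If this factor is not positive, return the empty plan. Choose the least $K\ge1$ such that $2^K\bar y_e\ge\sqrt B$ throughout the support. The weights $\lfloor2^K\bar y_e\rfloor$ form a $2^K$-fold plan of value at least $(1-1/\sqrt B)2^K\operatorname{val}(\bar y)$.

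Let $L_0$ be the power of two in $[\sqrt B,2\sqrt B)$. For $i=K,\dots,1$, apply Lemma 4.2 to the current $2^i$-fold plan with $L_i=2^{\lceil i/2\rceil}L_0$. We have

$$\sum_{i\ge1}1/L_i=O(1/\sqrt B),\qquad\sum_{i\ge1}2^{-i}L_i=O(\sqrt B).$$

Part (i) now gives the bound on savings. Part (ii) gives an absolute constant $C'$, independent of the initial scaling, such that

$$\ell_{pt}(\hat y)\le(1+C'/\sqrt B)\,\ell_{pt}(\bar y)+C'\sqrt B\le(1-C'/\sqrt B)I_{pt}+C'\sqrt B.$$

This proves the general load bound and case (a). In case (b), part (iii) keeps the load of the $2^i$-fold plan at most $2^i\lfloor I_{pt}\rfloor$. Both $K$ and the number of distinct pairings are polynomial in the input size. ∎

The rest of this section proves Lemma 4.2.

### 4.1 Pooling the Trailers

For each docked pairing $e$, put $\lfloor y_e/2\rfloor$ copies directly into $y'$ and remove twice that number from $y$. At most one copy remains; we call it an *item*.

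For each carrier $p$, list its items in order of arrival. The *span* $d_e$ of an item is the number of items on this list whose arrival period lies in $J_e$. Mark every $L$th item on the list, with a uniformly random offset, as a *spare*. Spares give up their shipments so that other items can use their trailers. We condition on the offsets until the final calculation of savings.

Define $k^*$ by $2^{k^*}=32L$. Give each non-spare item the *class*

$$k=\min\big\{k^*,\ \max\{0,\lfloor\log_2(d_e/(256L))\rfloor\}\big\}.$$

Thus

$$d_e\ge256L\,2^k\ \text{ if }k\ge1,\qquad d_e<512L\,2^k\ \text{ if }k<k^*. \tag{4}$$

For each carrier and each $k<k^*$, cut the list of class $k$ items into consecutive *hubs* of $4^k$ items. The class $k^*$ items of a carrier form a single hub. Cut every class $k$ hub into consecutive *groups* of $2^k$ items. In each of these partitions the last part may be smaller.

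Route the Full-Truckload pairings through the network of Section 3, and extend the circulation as follows.

- Add a node for each hub. For each of its items $e$, with carrier $p$ and shipment $o$, send one unit along $W\to S_{pt_e}\to\text{hub}\to O_o\to W$. The two middle arcs are new and belong to $e$ alone. They are its *trailer arc*, with profit zero, and its *shipment arc*, with profit $s_e$.
- Form disjoint pairs of consecutive spares of each carrier. Add a node for each pair, and one for any leftover spare. For each spare $e$, send one unit along $W\to S_{pt_e}\to\text{node}\to W$, with profit zero. The two spares of a pair share the last arc.

Now divide the circulation by two. The *balance* of a set of non-spare items is the flow on their shipment arcs minus the flow on their trailer arcs. Initially all balances are zero. The balance of a hub is zero in every circulation.

### 4.2 Rounding the Circulation

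We use the following result of Bansal and Garg (2017). It is Theorem 2.5 of Bansal (2019) with $\eta=5$ and $a=1/20$.

*If $V\subseteq\mathbb R^m$ is a subspace of dimension at least $m/4$, there is a positive semidefinite matrix $U$ with range in $V$ such that $U_{ii}\le1$, $\operatorname{tr}U\ge m/20$ and $U\preceq5\operatorname{diag}U$.*

**Lemma 4.3** *In expected polynomial time one can round the halved circulation to an integer circulation, with each arc going to its floor or ceiling and keeping its expectation. One also obtains numbers $\xi_e\in[0,1]$ for the non-spare items, such that:*

*(i) every group has balance at most $7$ in absolute value;*

*(ii) $\xi_e$ equals the final flow on the shipment arc of $e$, except for at most $7$ items per hub, for which $0<\xi_e<1$;*

*(iii) $\mathbb E\exp\big(\sum_ew_e(\xi_e-\frac12)\big)\le\exp(33\|w\|_2^2)$ whenever $\|w\|_\infty\le1/100$.*

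**Proof.** We change only fractional arcs, and keep them between their initial floors and ceilings. Call a hub or group *active* if at least eight arcs of its items are fractional. Let $H$ be the set of fractional arcs at active hubs, and $n$ the total number of arcs at hubs. The vector $x\in[-\frac12,\frac12]^n$ records the flow on these $n$ arcs minus $\frac12$. A coordinate of $x$ is frozen as soon as its arc is outside $H$. Initially $x=0$.

*Available directions.* Suppose $H\ne\emptyset$. Consider signed circulations, supported on fractional arcs, that have zero balance on each active group. Let $V\subseteq\mathbb R^H$ consist of their restrictions to $H$. We claim that $\dim V\ge|H|/4$.

Delete the active hubs from the graph of fractional arcs. Each arc of $H$ joins an active hub to a component of what remains. No component meets exactly one arc of $H$, since its net inflow is zero and all its other boundary arcs are integer. Requiring zero net inflow into every component therefore imposes at most $|H|/2$ equations on $\mathbb R^H$. A vector satisfying them extends, along spanning trees of the components, to a flow conserved outside the active hubs. Conservation at active hubs takes at most $|H|/8$ further equations. The active groups, which lie in active hubs, take at most $|H|/8$ more. This proves the claim.

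*One step.* By semidefinite programming, find a nonzero rational $U\succeq0$ with range in $V$ and

$$U\preceq5\operatorname{diag}U+(\operatorname{tr}U/n)\,\mathrm{Id}. \tag{5}$$

The last term provides enough slack for an approximate solution of the cited program to suffice. Write $U=\sum_j\mu_ju_ju_j^{\mathsf T}$ with rational $\mu_j>0$ and nonzero $u_j\in V$, and extend each $u_j$ to a circulation as above. Let $\gamma_j>0$ be the largest step that respects all arc bounds in both directions and satisfies $\|\gamma_ju_j\|_1\le1$ on $H$.

Choose $j$ with probability proportional to $\mu_j/\gamma_j^2$, and move by $\pm\gamma_ju_j$ with a fair sign. The increment $\Delta$ of $x$ is symmetric, and its covariance on $H$ is a multiple of $U$.

Given $j$, either an arc becomes integer with probability at least $1/2$, or $\|x\|_2^2$ grows by at least $1/n$ in expectation. Since $\|x\|_2^2\le n/4$, the set $H$ becomes empty after a polynomial expected number of steps. Each step adds only polynomially many bits to the common denominator of the flows. Then sample from a decomposition of the current circulation into integer circulations between its floors and ceilings. Let $\xi_e-\frac12$ be the final coordinate of $x$ for the shipment arc of $e$.

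All expectations are preserved. When a group is first inactive, its balance is zero and at most seven of its arcs can still change. This proves (i). When a hub is first inactive, at most seven of its arcs are fractional. This proves (ii).

*Concentration.* Extend $w$ by zeros to $\mathbb R^n$, and put

$$\alpha_i=5w_i^2+\|w\|_2^2/n,\qquad\Phi=\exp\Big(w\cdot x-22\sum_i\alpha_ix_i^2\Big).$$

One step multiplies $\Phi$ by $\exp(v\cdot\Delta-Z)$, where $v_i=w_i-44\alpha_ix_i$ and $Z=22\sum_i\alpha_i\Delta_i^2$. Since $\alpha_i\le6/10^4$,

$$|v_i|\le\big(1/\sqrt5+22\sqrt6/100\big)\sqrt{\alpha_i}\le\sqrt{\alpha_i}.$$

Also $\sum_i\alpha_i=6\|w\|_2^2$, so $5v_i^2+\|v\|_2^2/n\le11\alpha_i$. Conditionally on the past, (5) therefore gives $\mathbb E(v\cdot\Delta)^2\le\mathbb EZ/2$. Both $|v\cdot\Delta|$ and $Z$ are at most one. By symmetry, the expected multiplier is

$$\mathbb E\big[\cosh(v\cdot\Delta)e^{-Z}\big]\le1+\mathbb E(v\cdot\Delta)^2-\mathbb EZ/2\le1.$$

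Thus $\mathbb E\Phi\le1$ at termination. As $22\sum_i\alpha_ix_i^2\le33\|w\|_2^2$, part (iii) follows. ∎

### 4.3 Assigning the Trailers

An item is *selected* if its shipment arc has final flow one. A selected item with $\xi_e<1$ is *converted*; it will be executed under the Full-Truckload policy. Each unit of final flow from $S_{pt}$ to a hub or spare node is a *reserved trailer* of product $p$ and period $t$.

**Lemma 4.4** *The selected items can be matched to distinct reserved trailers of their carriers, each arriving within the item's stay. For any $p$ and $t$, only $O(L)$ converted items have carrier $p$ and $t\in J_e$.*

**Proof.** A class 0 item is alone in its hub, so if selected it takes its own trailer. For the other classes, fix a carrier. Stays are intervals, so Hall's condition need only be checked for the items whose stays lie in a given window of consecutive periods.

Let $k\ge1$ be the largest class among those items. Let $m$ be the number of all items of this carrier, including spares, that arrive in the window. By (4), $m\ge256L\,2^k$.

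For $1\le i<k^*$, the class $i$ items arriving in the window are consecutive in their class. Whole hubs contribute zero to their balance. The at most two partly covered hubs contain at most $2\cdot2^i$ whole groups, and at most two groups are partly covered. The balance is therefore at most $14\cdot2^i+2\cdot2^i=16\cdot2^i$. For class $k^*$ it is at most $7m/(32L)+2\cdot2^{k^*}$.

Summing over classes $1,\dots,k$, the selected items arriving in the window outnumber the trailers reserved there by these classes by at most

$$32\cdot2^k+\frac m{4L}\le\frac{3m}{8L}.$$

The window also contains at least $(m/L-3)/2\ge3m/(8L)$ complete pairs of spares. Each pair reserves exactly one trailer, since its arc to $W$ has flow one after halving. Hall's condition follows.

For the second claim, consider the items of carrier $p$ and class $k<k^*$ whose stays contain $t$. All of them arrive within the stay of the earliest one. By (4), they meet at most $512L/2^k+2$ hubs. Class $k^*$ has one hub. Lemma 4.3(ii) thus bounds the number converted by $7(1024L+2k^*+1)=O(L)$. ∎

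### 4.4 Controlling the Loads

It remains to control the items with $\xi_e=1$. A union bound over periods would introduce a dependence on the horizon. We instead delete items at a rate that rises with the current excess load.

Call a random vector $X$ *light-tailed* if $\mathbb Ee^{w\cdot X}\le e^{100\|w\|_2^2}$ whenever $\|w\|_\infty\le1/100$. Write $X(Q)=\sum_{f\in Q}X_f$. Given two linear orders of the coordinates, a *quadrant* is the intersection of an initial segment of one with an initial segment of the other.

**Lemma 4.5** *Let $X\in\mathbb R^n$ be light-tailed, let $\eta=2^{-r}$ for an integer $r\ge0$, and let $u\ge1+\ln(1+\eta^2n)$. With probability at least $1-e^{-u}$, every quadrant $Q$ satisfies*

$$X(Q)\le\eta|Q|+1500u/\eta.$$

**Proof.** For a fixed set $D$ and $0<\theta\le1$, Markov's inequality with $w=(\theta/100)\mathbf 1_D$ gives

$$\Pr\big(X(D)>\theta|D|+100v/\theta\big)\le e^{-v}. \tag{6}$$

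For $0\le i\le r$, form $Q_i$ by rounding both segment lengths of $Q$ down to multiples of $4^{r-i}$. Put $Q_{-1}=\emptyset$. Then $Q_r=Q$, and $|Q_i\setminus Q_{i-1}|\le8\cdot4^{r-i}$ for $i\ge1$. The rounded lengths at level $i$ determine $Q_i\setminus Q_{i-1}$, so there are at most $(1+4^i\eta^2n)^2\le16^ie^{2u-2}$ such differences.

Apply (6) to each of them with $\theta=2^i\eta$ and $v=3u+4i$. The total failure probability is at most $e^{-u}$. Outside the failure event, summing over $i$ gives $X(Q)\le\eta|Q|+(8+600u+800)/\eta$. ∎

**Lemma 4.6** *Fix an integer $\omega\ge1$ and a family of non-spare items with sizes $b_e\in[\frac12,1]$. Suppose each period lies in at most $2\omega L^2$ of their stays. There is a polynomial randomized rule that vetoes each item with probability at most $4^{-\omega}/L$, taken over both $\xi$ and the rule, and always ensures*

$$\sum_{e:\,t\in J_e}b_e\kappa_e\le\frac12\sum_{e:\,t\in J_e}b_e+C\omega L\quad\forall t.$$

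*Here $\kappa_e=1$ if $\xi_e=1$ and $e$ is not vetoed, and $\kappa_e=0$ otherwise.*

**Proof.** Write $L=2^r$ and $\eta_k=2^k/L$ for $0\le k\le r$. Define thresholds

$$\theta_0=6002\,\omega L,\qquad\theta_{k+1}=\theta_k+1+24000\,\omega(k+1)/\eta_k.$$

Then $\theta_r=O(\omega L)$. Process the items in a fixed order $\prec$ of nondecreasing arrival, and set

$$\operatorname{ex}(Q)=\sum_{f\in Q}b_f(\kappa_f-\tfrac12),\qquad P_{et}=\{f\prec e:t\in J_f\},\qquad g_e=\max_{t\in J_e}\operatorname{ex}(P_{et}).$$

Draw independent uniform numbers $\rho_e\in[0,1]$. Veto $e$ if, for some $k$, both $g_e>\theta_k$ and $\rho_e\le\eta_k$.

Since $\eta_r=1$, an item is always vetoed when the excess in some period of its stay exceeds $\theta_r$. No period's excess can therefore pass $\theta_r+\frac12$, which proves the load bound.

For the veto probability, we show that

$$\Pr(g_e>\theta_k)\le e^{-4\omega\max\{k,1\}}. \tag{7}$$

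Let $N=P_{et_e}$, so that $|N|\le2\omega L^2$. Order $N$ by the reverse of $\prec$, and also by decreasing departure. For $t\in J_e$, the set $P_{et}$ consists of the members of $N$ that depart after $t$. Hence every $\prec$-suffix of $P_{et}$ is a quadrant.

The vector $X_f=b_f(\xi_f-\frac12)$ is light-tailed by Lemma 4.3, and $\operatorname{ex}(Q)\le X(Q)$. Lemma 4.5 with $\eta=1/L$ and $u=4\omega$ proves (7) for $k=0$.

Now fix $0\le k<r$ and take instead

$$X_f=b_f\Big(\xi_f\mathbf 1[\rho_f>\eta_k]-\frac{1-\eta_k}2\Big).$$

This vector is also light-tailed. Indeed, conditioning on $\xi$ and applying Hoeffding's lemma adds only $1/8$ to the constant $33$.

Suppose $\operatorname{ex}(P_{et})>\theta_{k+1}$ for some $t\in J_e$. Remove from $P_{et}$ its longest prefix with excess at most $\theta_k$, together with the next item. The remaining suffix $Q$ has $\operatorname{ex}(Q)>\theta_{k+1}-\theta_k-1$. Every $f\in Q$ has $g_f\ge\operatorname{ex}(P_{ft})>\theta_k$, so $\kappa_f\le\xi_f\mathbf 1[\rho_f>\eta_k]$. Since $b_f\ge\frac12$,

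$$X(Q)\ge\operatorname{ex}(Q)+\frac{\eta_k}4|Q|>\frac{\eta_k}4|Q|+\frac{24000\,\omega(k+1)}{\eta_k}.$$

Apply Lemma 4.5 with $\eta=\eta_k/4$ and $u=4\omega(k+1)$. This is allowed because $\eta^2|N|\le\omega4^k$, and it proves (7) for $k+1$.

Finally, $g_e$ is independent of $\rho_e$. The veto probability is thus at most

$$\sum_{k=0}^r\frac{2^k}Le^{-4\omega\max\{k,1\}}\le\frac{4e^{-4\omega}}L\le\frac{4^{-\omega}}L.\qquad∎$$

**Proof of Lemma 4.2.** For each product $p$ and integer $j\ge0$, consider the non-spare items with $2^{-j-1}<a_{ep}\le2^{-j}$. Put $M=(j+1)L^2$. Partition these items into *layers* as follows. Repeatedly remove an inclusion-minimal subfamily that covers each period at least $\min\{M,d\}$ times, where $d$ is the number of remaining stays containing that period.

A layer covers no period more than $2M$ times. Otherwise, among its stays containing that period, one would be neither among the $M$ that start first nor among the $M$ that end last, and it could be removed. Also, if $n_j$ of the original stays contain $t$, then at most $n_j/M+1$ layers meet $t$.

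Apply Lemma 4.6 separately to every layer, with $b_e=2^ja_{ep}$ and $\omega=j+1$. Discard an item if any layer vetoes it. Since $\sum_pa_{ep}\le1$, an item has index $j$ for fewer than $2^{j+1}$ products. It is therefore discarded with probability at most

$$\sum_{j\ge0}2^{j+1}4^{-j-1}/L=1/L.$$

Let $\ell^\circ_{pt}$ be the load of all items before halving, so that $\sum_j2^{-j}n_j\le2\ell^\circ_{pt}$. The surviving items with $\xi_e=1$ have load at most

$$\frac{\ell^\circ_{pt}}2+\sum_{j\ge0}2^{-j}C(j+1)L\Big(\frac{n_j}{(j+1)L^2}+1\Big)\le\Big(\frac12+\frac{2C}L\Big)\ell^\circ_{pt}+4CL. \tag{8}$$

Form $y'$ from three parts:

- the copies set aside in Section 4.1;
- the Full-Truckload pairings obtained by decomposing the rounded flow that avoids hubs and spare nodes;
- the surviving selected items, on the trailers given by Lemma 4.4, with converted items executed as Full-Truckload.

Drop any pairing with negative savings.

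After the copies were set aside, the residual bounds on $W\to S_{pt}$ and $O_o\to W$ were even. Halving and rounding therefore respects half of each bound, and $y'$ is a $\lambda$-fold plan.

Rounding preserves expected profit. By Observation 2.1, neither reassignment nor conversion lowers savings. In expectation, an item loses $s_e/(2L)$ through being a spare and at most $s_e/L$ through vetoes. This proves (i).

The rounded flow on $Y_{pt}\to Y_{p,t+1}$ is at most the ceiling of half the original Full-Truckload load. Converted items add $O(L)$ by Lemma 4.4, and reassignment only shortens stays. Together with (8), this proves (ii).

A docked pairing holds a positive amount of its carrier throughout its stay. So if no docked pairing holds $p$ in period $t$, only that yard arc contributes to $\ell_{pt}(y')$. This proves (iii). ∎

## 5 Worst-Case Study

We now show that neither the gap bound nor the approximation guarantee can be improved in order of magnitude, the latter unless NP has randomized polynomial algorithms.

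**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For each fixed integer $B\ge1$, among instances with $I_{pt}\ge B$ for all $p,t$, it is NP-hard to distinguish*

$$IP=LP>0\qquad\text{from}\qquad IP\le(1-c/\sqrt B)\,LP,\quad LP>0.$$

*Instances of the second kind exist for every $B$.*

**Proof.** Feige (1998) proved the following for some $\gamma_0>0$. Consider formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

*A system of equations.* Introduce one unknown for each literal, and two auxiliary and two idle unknowns for each clause. Require complementary literals to sum to $0$. Require the three literals and two auxiliaries of each clause to sum to $1$. Write these equations as $\sum_{i\in E_j}x_i=\beta_j$, for $j\ge1$.

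The number $R$ of unknowns is even and at most six times the number of clauses. There are at most $R$ equations, and each unknown occurs in at most six. Moreover:

1. There is always a solution in $[-1,1]^R$ with $\sum_ix_i=0$. Give literals $0$, auxiliaries $\frac12$ and idle unknowns $-\frac12$.
2. For a satisfiable formula there is such a solution in $\{-1,1\}^R$. The literals of a satisfied clause sum to $-1$, $1$ or $3$, and the idle unknowns can cancel the auxiliaries.
3. For a formula of the second kind, every vector in $\{-1,1\}^R$ violates at least $\gamma R$ equations, where $\gamma=\gamma_0/30$. To see this, read a truth assignment from the positive literals. Each false clause forces a violation of its own equation or of a complementarity equation, and each equation is charged at most five times.

By taking disjoint copies of the formula, we may assume that $R$ exceeds any given function of $B$.

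*The instance.* Let $K=24B$. Divide time into $2^K$ *slots* of four periods each. The second period of a slot is its *checkpoint*. Trailers arrive only in odd periods, and shipments leave only in even periods.

A *block* $v$ is a dyadic interval of $|v|\ge2$ slots, with halves $v^+$ and $v^-$. Each slot lies in $K$ blocks. Let $\chi_v(s)$ equal $\pm1$ for $s\in v^\pm$, and $0$ for $s\notin v$. Set

$$c_h=12\cdot2^K,\qquad c_t=c_h/4,\qquad h_y=0,\qquad F_v=\tfrac14+|v|/c_h\le\tfrac13.$$

The products are $p_{v\pm}$ for each block, $r_{vi}$ for each block and unknown, $q_j$ for each equation, and one more product $q_0$. The following shipments leave in the last period of $v^\pm$.

- For each unknown $i$, a *main shipment* $(v,i,\pm)$. It contains $F_v$ of $p_{v\pm}$, $F_v$ of $r_{vi}$, and $1/24$ of each $q_j$ with $i\in E_j$.
- $R$ *guard shipments*. Each contains $F_v$ of $p_{v\pm}$ and $1/4$ of $q_0$.

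Each shipment fits in a trailer. To *drain* a product means to lower its stock by additional single-product shipments of size at most $1/4$. The supplies are as follows.

- Product $r_{vi}$ has initial inventory $B$ and one trailer, arriving in period 1.
- Product $p_{v\pm}$ has initial inventory $B$. It receives $R/2$ *early* trailers in the first period of $v^\pm$, and is drained to $B+F_vR/2$ at the first checkpoint of $v^\pm$. It receives $R$ *late* trailers in the next-to-last period of $v^\pm$.
- Products $q_0$ and $q_j$ have no initial inventory and receive $RK$ trailers in every odd period. At the checkpoint of slot $s$, product $q_0$ is drained to $B$, and product $q_j$ to

$$\frac1{48}\Big(|E_j|K+\beta_j\sum_v\chi_v(s)\Big). \tag{9}$$

Since $|E_j|-\beta_j\ge2$, the level (9) is at least $K/24=B$. All other stock levels are also at least $B$. For fixed $B$, the instance has polynomial size.

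There are no same-period pairings. Partial-Truckload pairings are unprofitable, and so is any pairing whose carrier makes up at most $1/4$ of a truckload in the shipment. We discard these. Every remaining pairing joins one of the $4R$ trailers of products $p_{v\pm}$ and $r_{vi}$ to one of the $4R$ main and guard shipments of the same block $v$, and saves $|v|$. Thus

$$LP\le\Lambda:=\sum_v4R|v|=4RK2^K.$$

*Attaining $\Lambda$.* Take a solution $x$ as in property 1 or 2. Serve $(v,i,\pm)$ with weight $(1\pm x_i)/2$ by an early trailer under Ready-To-Go. Serve it with the remaining weight by the trailer of $r_{vi}$ under Full-Truckload. Serve the guards by late trailers under Full-Truckload.

This uses every trailer of every block exactly, and the loads of $p_{v\pm}$ and $r_{vi}$ are within their stocks. The load of $q_j$ equals (9) at every checkpoint. In other periods its load is at most $5K/24$ and its stock is at least $K$. Hence $LP=\Lambda$ always, and $IP=\Lambda$ if the formula is satisfiable.

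*Integer plans.* Now take a formula of the second kind and any feasible integer plan. Let $u_v$ be the number of unused trailers of block $v$. The plan falls short of $\Lambda$ by $\Gamma=\sum_v|v|u_v$.

Call a main shipment *loaded* if it uses an early trailer under Ready-To-Go. Call $(v,i)$ *bad* if neither $(v,i,+)$ nor $(v,i,-)$ is loaded. We claim that

$$\#\{i:(v,i)\text{ is bad}\}\le11B+3u_v. \tag{10}$$

In one half of $v$, suppose $u$ early trailers are unused and $f$ are used under Full-Truckload. The stock at the first checkpoint gives

$$f+F_v(R/2-u-f)\le B+F_vR/2,$$

so $f\le3B/2+u/2$. The stock of $q_0$ allows at most $4B$ guards to use these trailers under Ready-To-Go. Over both halves, at least $R-11B-3u_v/2$ main shipments are therefore loaded. If both shipments of $(v,i)$ are loaded, the trailer of $r_{vi}$ is unused, so this happens for at most $u_v$ indices. This proves (10).

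Let $x_{vi}$ be the sign of a loaded shipment of $(v,i)$, or $+1$ if the pair is bad. Define

$$\varepsilon_{vj}=\sum_{i\in E_j}x_{vi}-\beta_j,\qquad G_j(s)=\sum_v\varepsilon_{vj}\chi_v(s).$$

Let $D_j(s)$ count the bad pairs $(v,i)$ with $s\in v$ and $i\in E_j$. The load of $q_j$ at the checkpoint of $s$ is at least

$$\frac1{24}\Big(\sum_{v\ni s}\sum_{i\in E_j}\frac{1+x_{vi}\chi_v(s)}2-D_j(s)\Big).$$

Comparison with (9) yields $G_j(s)\le2D_j(s)$.

Choose $s$ uniformly at random, revealing its binary digits from the most significant one. Then $G_j$ is the final value of a mean-zero martingale with $K$ increments, each at most $6$ in absolute value. Azuma's inequality gives $\mathbb EG_j^4=O(K^2)$. Orthogonality of the $\chi_v$ and property 3 give

$$\sum_j\mathbb EG_j^2=\sum_v\frac{|v|}{2^K}\sum_j\varepsilon_{vj}^2\ge\gamma RK.$$

By Hölder's inequality, there is an absolute $c_1>0$ such that

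$$\sum_j\mathbb E|G_j|\ge\frac{\big(\sum_j\mathbb EG_j^2\big)^{3/2}}{\big(\sum_j\mathbb EG_j^4\big)^{1/2}}\ge c_1R\sqrt K.$$

On the other hand, $\mathbb E|G_j|=2\,\mathbb E\max\{G_j,0\}\le4\,\mathbb ED_j$. Each unknown occurs in at most six equations, so (10) implies

$$c_1R\sqrt K\le24\sum_v\frac{|v|}{2^K}(11B+3u_v)=264BK+72\,\Gamma/2^K.$$

For $R\ge528B\sqrt K/c_1$ we obtain $\Gamma/\Lambda\ge c_1/(576\sqrt K)$. Since $K=24B$, this is $c/\sqrt B$ for an absolute $c>0$. Any formula of the second kind gives an instance with this gap. ∎

## 6 Conclusions

The exactness of linear programming for the Full-Truckload policy extends to a sharp quantitative statement for all three policies. When positive stock levels are at least $B$ truckloads, the worst relative gap is $\Theta(1/\sqrt B)$. A feasible plan within this order of the bound can be found in expected polynomial time, and reducing the loss below a small constant times $1/\sqrt B$ is NP-hard. The question of an exact polynomial algorithm for the general case therefore has a negative answer unless P = NP.

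Our constants are large, so the theorem identifies a rate and does not give useful numerical guarantees at the stock levels of a typical warehouse. The lower bound uses zero yard cost and a horizon exponential in $B$. It remains open whether a better rate holds when yard costs limit all profitable stays to a few periods, and whether the algorithm can be made deterministic.
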